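# Critical Rooms and the Sharp Error Singularity of a Deep Maze-Solving Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringel and de Bem (2018) showed that a deep convolutional network can solve random mazes by breadth-first search. From a linearization they predicted that moving the weights a distance δ beyond the region of exact solutions creates local malfunctions, or bugs, with density $e^{-C'/\delta}$. We show that this prediction is asymptotically incorrect and prove the correct law:

$$\rho_{bug}=\exp\big(-\kappa\,\delta^{-1/2}+O(\delta^{-1/4}\log(1/\delta))\big).$$

The constant κ is given in terms of the largest blow-up radius of the radial equation $\Delta w=1+w^2$. The result covers every transversal outward perturbation of the eleven layer weights, including those that break symmetry or monotonicity. We also determine the test error to the same accuracy, uniformly in the maze size, in terms of the one-arm probability of critical percolation. For large triangular mazes it equals $\exp(-(\frac5{91}+o(1))\kappa\delta^{-1/2})$.

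## 1 Introduction

Networks that repeat one convolutional layer many times can represent and learn graph algorithms, and mazes are a standard test of this ability (Tamar et al., 2016; Schwarzschild et al., 2021). Trained weights are never exact, and a single faulty step can spoil a long computation. One would therefore like to know how fast the error grows when the weights leave the set of exact solutions.

Ringel and de Bem (2018), hereafter RdB, introduced a model in which this question can be studied analytically. They proved that a sigmoid network executes breadth-first search (BFS) when its weight scale λ is at least $\lambda_c\approx9.727$. Their main result, derived by physical arguments, concerns $\lambda=\lambda_c-\delta$. It states that rare black regions switch on spontaneously with density $\rho_{bug}\propto e^{-C'/\delta}$. It further states that the error on critical $L\times L$ mazes crosses over from $L^{43/24}\rho_{bug}$ to $\rho_{bug}^{5/91}$. The constant $C'$ was fitted numerically, and the same form was expected for generic perturbations. We know of no later proof or refinement of these formulas.

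Here we analyze the full nonlinear network. We confirm that the error has an essential singularity, uniformly in $L$, but find that bugs are far more frequent than predicted. At $\lambda_c$ the *Off* state disappears in a saddle-node bifurcation. Beyond it, a constant source of order δ balances a quadratic term, and both are missing from the homogeneous linearization. As a result, the smallest region that produces a bug has diameter of order $\delta^{-1/4}$ rather than $\delta^{-1/2}$. Theorem 1 gives the bug density with its exact leading constant. The remainder is the perimeter of this region times a logarithm. Theorem 2 gives the test error.

Several ingredients come from other fields. The length $\delta^{-1/4}$ is familiar from mean-field spinodals (Unger and Klein, 1984), and Nandi et al. (2016) argued that rare droplets produce essential singularities at disordered spinodals. Combining coarse-graining with an isoperimetric inequality is the classical route to Lifshitz tails for linear operators (Donsker and Varadhan, 1975; Sznitman, 1998). For our nonlinear problem we use the blow-up solutions of Keller (1957) and Osserman (1957), the test-function method of Kaplan (1963), and symmetrization (Alvino et al., 1990). Bandle and Marcus (1990) gave earlier isoperimetric bounds for blow-up solutions.

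Sections 2 and 3 define the task and the network. Section 4 sets up the perturbation. Section 5 states the two theorems and derives them from a deterministic criterion for bugs, which is proved in the appendices.

## 2 Maze-testing on two lattices

Cells are indexed by $\mathbb Z^2$. Let $N$ consist of $0$ and its neighbors, and put $\nu=|N|$. We treat two cases together.

- **Square mazes**, as in RdB: $N=\{0,\pm(1,0),\pm(0,1)\}$. Each cell has area $A_0=1$.
- **Triangular mazes**: $N$ also contains $\pm(1,1)$. We embed the lattice linearly so that all six neighbors are at distance 1. Each cell is a rhombus of area $A_0=\sqrt3/2$.

We write $|x|$ for Euclidean length in the embedding, $|x|_\infty$ for the maximum norm of the index, and $\Lambda_r=\{|x|_\infty\le r\}$.

A maze $I$ is an $L\times L$ array with central cell $0$. Its cells are independently black ($I=1$) with probability $\rho\in(0,1)$ and white ($I=0$) otherwise. The starting point Σ is an independent, uniformly placed $2\times2$ square. The sample is *Solvable* if a black path joins $0$ to $\Sigma+N$, and *Unsolvable* otherwise.

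Let $\Pi(r)$ be the probability that, on the infinite lattice, a black path joins $0$ to a cell with $|x|_\infty\ge r$. At the percolation threshold $\rho_c$, the following facts are known on both lattices for integers $r\ge1$.

- **(P1)** $\Pi(2r)\ge c\,\Pi(r)$ and $\Pi(r)\le Cr^{-c}$.
- **(P2)** With probability at least $c$, a black circuit in $\Lambda_{2r}\setminus\Lambda_r$ surrounds $\Lambda_r$.
- **(P3)** With probability at least $c$, at least $cr^2\Pi(r)$ cells of $\Lambda_r$ are joined to the boundary of $\Lambda_{2r}$.

The first two are Russo–Seymour–Welsh estimates (Russo, 1981; Kesten, 1982). For the third, see Borgs et al. (1999) and Kiss (2014, Lemma 10 and Remark ii of the arXiv version). On the triangular lattice one also has $\Pi(r)=r^{-5/48+o(1)}$ (Lawler et al., 2002).

## 3 The architecture

The network starts from the hot-spot image $H_0=\mathbf 1_\Sigma$ and iterates

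$$H_{t+1}(x)=\sigma\Big(\sum_{|z|_\infty\le1}K_{hot}(z)H_t(x+z)+K\,I(x)+b\Big),\qquad \sigma(s)=\frac1{1+e^{-s}},$$

with $H_t=0$ outside the maze. After $n$ layers it answers *Solvable* if $H_n(0)>1/2$. Its weights are $\theta=(K_{hot},K,b)\in\mathbb R^{11}$.

We denote by $err$ the probability of a wrong answer. In the regime studied below, this agrees up to bounded factors with the quantity that RdB's derivation computes, namely the chance that an unsolvable sample is accepted. We do not divide by the probability of being solvable.

To count bugs, we follow RdB and run the network on an $L\times L$ maze with $H_0\equiv0$. The density of bugs is defined by

$$\mathbb P\big(H_n(x)\le\tfrac12\text{ for all }x\big)=e^{-L^2\rho_{bug}}.$$

## 4 A marginal solution: perturbing the breadth-first search minimum

The BFS weights are $\theta(\lambda)=(\lambda\mathbf 1_N,\ \nu\lambda,\ -(\nu+\frac12)\lambda)$. Put $f(v)=\sigma(\nu\lambda_cv-\lambda_c/2)$, where $\lambda_c$ and $v_c<1/2$ are determined by $f(v_c)=v_c$ and $f'(v_c)=1$. Equivalently,

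$$\nu\lambda_cv_c(1-v_c)=1,\qquad v_c+v_c(1-v_c)\log\frac{1-v_c}{v_c}=\frac1{2\nu}.$$

The left side of the second equation increases from $0$ to $1/2$ on $(0,1/2)$, so the solution is unique. Numerically, $(\lambda_c,v_c)\approx(9.727,0.021)$ for $\nu=5$ and $(10.58,0.014)$ for $\nu=7$.

Fix a direction $\xi=(\xi_{hot},\xi_K,\xi_b)\in\mathbb R^{11}$ and set

$$\theta=\theta(\lambda_c)+\delta\xi,\qquad \gamma=v_c\sum_z\xi_{hot}(z)+\xi_K+\xi_b .$$

We assume that the direction is transversal, meaning $\gamma\ne0$. The path $\theta(\lambda_c-\delta)$ of RdB has $\gamma=\frac12-\nu v_c>0$.

Throughout, $\delta>0$ is sufficiently small. This threshold and the positive constants $c,C$ depend only on the lattice, ρ and ξ.

Let $P$ denote averaging over $N$. Define the deficit $D_t=v_c-H_t$ and the increasing function $F(y)=v_c-f(v_c-y)$. At a black cell,

$$D_{t+1}(x)=F(PD_t(x))-e_t(x), \tag{1}$$

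where $e_t$ is the effect of the perturbation. With $\alpha=v_c(1-v_c)\gamma$, Taylor's theorem gives

$$|e_t(x)|\le C_1\delta,\qquad |e_t(x)-\alpha\delta|\le C\delta\Big(\delta+\sum_{|z|_\infty\le1}|D_t(x+z)|\Big). \tag{2}$$

Put $g(y)=y-F(y)$ and $\beta=f''(v_c)/2=\nu\lambda_c(\frac12-v_c)$. Then $|g(y)|\le Cy^2$ for all $y$, and

$$g(y)=\beta y^2+O(|y|^3),\qquad g(y)\ge cy^2\quad\text{on }[v_c-0.9,\ v_c]. \tag{3}$$

To check the last bound, note that $f$ is strictly convex below $1/(2\nu)$ and tangent to the diagonal at $v_c$. On $[1/(2\nu),0.9]$ it is concave and lies above the diagonal at both endpoints.

Two features of BFS survive the perturbation.

**On cells spread.** If $x$ is black and $H_t\ge0.9$ somewhere in $x+N$, then $H_{t+1}(x)\ge\sigma(0.4\lambda_c-C\delta)>0.9$. In particular, every solvable sample is classified correctly when $n\ge L^2$.

**White cells stay Off.** At a white cell, $H_{t+1}\le f(0)+C\delta$, and $f(0)<v_c$. Call a black cluster $\mathcal C$ *cold* if $H_0=0$ on $\mathcal C+N$. There is thus a constant $c_w\in(0,v_c)$ such that every cold cluster satisfies

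$$D_t\ge c_w\quad\text{on }(\mathcal C+N)\setminus\mathcal C,\qquad t\ge0. \tag{4}$$

In an unsolvable sample, either $0$ is white or its cluster is cold.

Finally, on smooth functions $P-1$ equals $\chi\Delta$ up to fourth derivatives, where $\chi=(\nu-1)/(4\nu)$. The relevant scales are

$$\ell=\Big(\frac{\chi^2}{|\alpha|\beta\delta}\Big)^{1/4},\qquad \eta=\frac{\log\ell}{\ell},\qquad \omega=\delta^{-1/4}\log\frac1\delta\asymp\ell\log\ell .$$

## 5 The error landscape near the marginal solution

### 5.1 Critical rooms and the density of bugs

Let $R(a)$ be the blow-up radius of the solution of

$$w''+w'/r=1+w^2,\qquad w(0)=a,\quad w'(0)=0. \tag{5}$$

Appendix A shows that $R_*=\max_aR(a)$ exists and is finite. For $\gamma>0$ define

$$\kappa=\frac{\pi R_*^2\,\chi\,\log(1/\rho)}{A_0\sqrt{\gamma(\frac12-v_c)}},\qquad h=e^{-\kappa/\sqrt\delta}=\rho^{\pi R_*^2\ell^2/A_0}.$$

The main result of this subsection is the following.

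**Theorem 1.** *Let $0<\rho<1$ and $\gamma>0$. Uniformly over $L\ge C\delta^{-1/4}$ and $n\ge\delta^{-2}$,*

$$\log\rho_{bug}=-\kappa\,\delta^{-1/2}+O\big(\delta^{-1/4}\log(1/\delta)\big).$$

*If $\gamma<0$, then $\rho_{bug}=0$ for all $L$ and $n$.*

For the square mazes and the perturbation considered by RdB,

$$\kappa=\frac{\pi R_*^2\log(1/\rho_c)}{5\sqrt{(\frac12-5v_c)(\frac12-v_c)}}.$$

The proof rests on two deterministic statements. For $\gamma>0$, set

$$m=\lceil(\log\ell)^{2/3}\rceil,\qquad R=\frac{R_*-\eta}{1+\eta},\qquad k=\Big\lfloor\frac{\pi R^2\ell^2}{A_0m^2}\Big\rfloor,$$

and tile the lattice by $m\times m$ blocks. A *room* consists of a side-connected family of $k$ blocks, called its *core*, together with all their side-neighbors, with every cell black. No restriction is placed on its shape.

**Proposition A** (Appendix B). *Let $\gamma>0$. There is a constant $C_2$ such that, for any $H_0$ with values in $[0,1]$, every black disc of radius $R_*\ell+C_2\log\ell$ centered at a cell contains an activation above $0.9$ at some time $t\le\delta^{-2}$.*

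**Proposition B** (Appendices C and D). *Let $\mathcal C$ be a cold cluster. Suppose that $\gamma<0$, or that $\gamma>0$ and $\mathcal C$ contains no room. Then $H_t\le v_c+C\sqrt\delta$ on $\mathcal C$ for all $t$.*

*Proof of Theorem 1.* The case $\gamma<0$ follows from Proposition B. Let $\gamma>0$, and extend the coloring independently to the whole lattice. Let $E_x$ be the event that $x$ lies in the core of a room.

A core containing $x$ is determined by the set of its outer side-neighbors, since it is the component of $x$ after these blocks are removed. Each such block has at most $(2k+1)^2$ possible positions. Summing over their number $j$ and using $m^2\gg\log k$, we get

$$\mathbb P(E_x)\le\rho^{km^2}\sum_{j\ge1}\big((2k+1)^2\rho^{m^2}\big)^j\le\rho^{km^2}\le he^{C\omega}=:h_+ . \tag{6}$$

The events $E_x$ are increasing. By Harris's inequality, none occurs in the maze with probability at least $(1-h_+)^{L^2}$. Proposition B then gives $\rho_{bug}\le2h_+$.

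Conversely, the maze contains at least $cL^2/\ell^2$ disjoint discs of the radius in Proposition A. Each has $\pi R_*^2\ell^2/A_0+O(\omega)$ cells, so they are independently black with probability at least $he^{-C\omega}$. A black disc produces an On cell, which stays On. Hence $\rho_{bug}\ge c\ell^{-2}he^{-C\omega}$. ∎

### 5.2 Effects of bugs on the test error

A bug matters only if it occurs in the cluster of $0$. Define, with $r$ ranging over integers,

$$\Phi_L(h)=\max_{1\le r\le L}\ \min\{\Pi(r),\ h\,r^2\Pi(r)^2\}.$$

**Theorem 2.** *Let $\rho=\rho_c$ and $\gamma>0$. Uniformly over $L\ge C\delta^{-1/4}$ and $n\ge L^2+\delta^{-2}$,*

$$\log err=\log\Phi_L\big(e^{-\kappa/\sqrt\delta}\big)+O\big(\delta^{-1/4}\log(1/\delta)\big). \tag{7}$$

*In particular, on both lattices and with the same uniformity,*

$$e^{-(\kappa+o(1))/\sqrt\delta}\le err\le e^{-c/\sqrt\delta}. \tag{8}$$

*On the triangular lattice, again uniformly,*

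$$\log err=\min\Big\{\frac{43}{24}\log L-\frac{\kappa}{\sqrt\delta},\ -\frac5{91}\frac\kappa{\sqrt\delta}\Big\}+o(\delta^{-1/2}). \tag{9}$$

*If $\gamma<0$, then $err=0$ for all $L$ and all $n\ge L^2$.*

For square mazes, (9) holds provided that $\Pi(r)=r^{-5/48+o(1)}$, which we do not prove. Equations (7) and (8) need no such assumption.

*Proof.* An error requires an unsolvable sample in which the cold cluster of $0$ has an activation above $1/2$. For $\gamma<0$ this is excluded by Proposition B. Let $\gamma>0$. Below, powers of ℓ are absorbed into $e^{C\omega}$.

**Upper bound in (7).** By Proposition B, an error implies that $0$ is joined to some $x\in\Lambda_L$ for which $E_x$ occurs. The event $E_x$ depends only on $x+\Lambda_s$, where $s=\lceil\ell^2\rceil$. Cells with $|x|_\infty\le32s$ contribute at most $Cs^2h_+$.

Divide the other cells into shells $r\le|x|_\infty<2r$, where $r\in[16s,L]$ is a power of two. A shell contributes at most $\Pi(r)$. Also, a contributing cell $x$ requires three independent events:

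- a black path from $0$ to the boundary of $\Lambda_{r/4}$;
- the event $E_x$;
- a black crossing of the annulus $x+(\Lambda_{r/4}\setminus\Lambda_s)$.

A union bound over the first cell of the crossing bounds its probability by $Cs\,\Pi(r/8)$. By (P1) and (6), the shell contributes at most

$$\min\{\Pi(r),\ Cs\,h_+r^2\Pi(r)^2\}\le e^{C\omega}\Phi_L(h).$$

For a large constant $C_3$, the shells with $r>h^{-C_3}$ together contribute at most $\Pi(h^{-C_3})\le Ch$. There are $O(\ell^2)$ other shells. Since $\Phi_L(h)\ge ch$, the upper bound follows.

**Lower bound in (7).** Fix $1\le r\le L/16$. Let $S$ be the event that the cluster of $0$ within $\Lambda_{2r}$ has at least $cr^2\Pi(r)$ cells. It occurs if the events in (P2) and (P3) hold and $0$ is joined to the boundary of $\Lambda_{2r}$. Harris's inequality and (P1) give $\mathbb P(S)\ge c\,\Pi(r)$.

Tile the lattice by $s'\times s'$ tiles, with $s'\asymp\ell$, each containing a designated disc as in Proposition A. Let $U$ be the union of the tiles meeting $\Lambda_{2r}$. Our assumption on $L$ ensures $U\subset\Lambda_{L/4}$. Let $E$ be the event that the cluster of $0$ within $U$ contains a designated disc.

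Explore this cluster one tile at a time. First reveal the tile of $0$, and call $0$ its entry cell. Then repeatedly reveal a new tile of $U$ that has an entry cell adjacent to the cluster found so far. Call a step successful if the disc and a path from the entry cell to the disc, inside the tile, are black. A path of at most $2s'$ cells suffices. Given the past, each step therefore succeeds with probability at least $p=he^{-C\omega}$.

On $S\setminus E$, at least $J=\lceil cr^2\Pi(r)/s'^2\rceil$ steps take place and all fail. Decomposing according to the first success gives

$$\mathbb P(E)\ge Jp\,\mathbb P(S\setminus E)\ge Jp\,(\mathbb P(S)-\mathbb P(E)).$$

Hence

$$\mathbb P(E)\ge\tfrac12\min\{1,Jp\}\,\mathbb P(S)\ge e^{-C\omega}\min\{\Pi(r),hr^2\Pi(r)^2\}.$$

Independently of $E$, with probability at least $\frac12(1-\rho)^{16}$, the set $\Sigma+N$ misses $\Lambda_{L/4}$ and has no black cell. If both events occur, the sample is unsolvable. Yet a bug appears by time $\delta^{-2}$ and reaches $0$ within $L^2$ further layers, so the answer is wrong. By (P1), restricting the maximum in $\Phi_L$ to $r\le L/16$ loses only a constant factor. This proves (7).

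**Consequences.** The lower bound in (8) follows from $\Phi_L(h)\ge ch$. For the upper bound, use $hr^2\le h^{1/3}$ when $r\le h^{-1/3}$, and $\Pi(r)\le Cr^{-c}$ otherwise.

For (9), we have $\Pi(r)=r^{-5/48}h^{o(1)}$ uniformly over $r\le1/h$. The decreasing function $r^{-5/48}$ meets the increasing function $hr^{43/24}$ at $r=h^{-48/91}$, with common value $h^{5/91}$. Radii $r>1/h$ give at most $h^{5/48+o(1)}$, which is smaller. ∎

## 6 Conclusions

The picture proposed by RdB, in which rare black regions control the error near the BFS minimum, is correct. By (8), the error vanishes faster than any power of δ, uniformly in the maze size. The singularity, however, has the form $e^{-\mathrm{const}/\sqrt\delta}$, and its constant comes from a nonlinear blow-up problem.

Our results concern the classification error as $\delta\to0$, so they are compatible with numerical fits of another form at moderate δ. The log-likelihood, the tangential directions $\gamma=0$, and the exact coefficient of the surface correction remain to be analyzed.

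## Appendix A. The critical radial profile

We identify radial functions on the plane with functions of $r$.

**Lemma 1.** *The maximum $R_*$ is finite and is attained at some $a_*\le0$. The corresponding solution $w_*$ of (5) is increasing. On the open disc of radius $R_*$ there is a smooth radial function $\zeta>0$ with $\Delta\zeta=2w_*\zeta$. With $s=R_*-r$,*

$$|w_*|\le Cs^{-2},\quad |w_*'|\le Cs^{-3},\quad \zeta\le Cs^4,\quad |\nabla^i\zeta|\le C\zeta s^{-i}\quad(i\le3). \tag{10}$$

*Moreover, $w_*'^2\sim\frac23w_*^3$ as $s\to0$, and $\int\zeta w_*^2=\int\zeta$.*

*Proof.* **Blow-up.** Let $w=w_a$ solve (5). Since $(rw')'\ge r$, we have $w'\ge r/2$. Thus $w\to\infty$ at the end of its maximal interval. The energy $\mathcal E=w'^2/2-w-w^3/3$ satisfies $\mathcal E'=-w'^2/r\le0$, so $w'=O(w^{3/2})$ as $w\to\infty$. Integrating $d\mathcal E/dw=-w'/r$ then gives

$$w'^2=\tfrac23w^3+O(w^{5/2}).$$

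Hence $(w^{-1/2})'=-6^{-1/2}+O(w^{-1/2})$. It follows that $R(a)<\infty$, and that $w=6s^{-2}(1+O(s))$ and $w'=O(s^{-3})$ with $s=R(a)-r$.

**Shooting.** Let $\zeta_a$ be the regular radial solution of $\Delta\zeta_a=2w_a\zeta_a$ with $\zeta_a(0)=1$. Define two sets of parameters:

- $a\in S_-$ if $\zeta_a$ takes a negative value;
- $a\in S_+$ if, for some $r>0$, we have $\zeta_a>0$ on $[0,r]$, $w_a(r)>0$ and $\zeta_a'(r)>0$.

Both sets are open. They are disjoint, because $(r\zeta_a')'=2rw_a\zeta_a$ keeps $\zeta_a$ increasing beyond such an $r$. Every $a>0$ lies in $S_+$.

As $a\to-\infty$, the function $|a|^{-1}w_a(|a|^{-1/2}r)$ converges locally to the radial solution of $\Delta W=W^2$ with $W(0)=-1$. Since $rW'$ is positive and increasing, $W$ becomes positive. The rescaled $\zeta_a$ converges to the solution of the linearized equation with value 1 at the origin. By scale invariance this is $-W-rW'/2$, which is negative where $W>0$. So $S_-$ is nonempty.

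By connectedness, some $a_*$ lies in neither set. Put $w_*=w_{a_*}$ and $\zeta=\zeta_{a_*}$. Then $\zeta\ge0$, and in fact $\zeta>0$, since a zero would be a double zero. Also $\zeta'\le0$ wherever $w_*>0$.

**Decay of ζ.** Let $s=R(a_*)-r$ and $y=-s\zeta'/\zeta$, so that $y\ge0$ for small $s$. With a dot denoting differentiation in $\tau=-\log s$,

$$\dot y=y^2-y-2s^2w_*-sy/r=(y-4)(y+3)+O(s(1+y)).$$

If $y\ge5$ at a large τ, then $y$ blows up at finite τ, which is impossible. So $y<5$ eventually.

For a large constant $C_4$, the function $z=y-4+C_4s$ satisfies $\dot z\le3z$ whenever $z<0$ and τ is large. A negative value would force $z\to-\infty$, contradicting $y\ge0$. Therefore $4-C_4s\le y\le5$ eventually.

Since $d\log\zeta/d\tau=-y$, we obtain $\zeta\le Cs^4$ and $|\zeta'|\le5\zeta/s$ for small $s$. The equation for ζ and its derivative give the other bounds in (10).

**Maximality.** By these bounds, the boundary terms vanish in Green's identity $\int\zeta\Delta w_*=\int w_*\Delta\zeta$. This gives $\int\zeta=\int\zeta w_*^2$.

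If $R(a)>R(a_*)$, Green's identity for $w_a$ gives $\int\zeta(1+w_a^2)=2\int\zeta w_aw_*$. Hence $\int\zeta(w_a-w_*)^2=0$, a contradiction. Thus $R(a_*)=R_*$. ∎

## Appendix B. Emergence of a bug in a large disc

We prove Proposition A by testing the recursion (1) against ζ. Let $\ell_1=(1+A\eta)\ell$, where $A$ is a large constant. The constants below do not depend on $A$ as long as $A\eta\le1$.

Suppose that the disc $|x|\le R_*\ell_1+3$ is black and that $H_t\le0.9$ on it for all $t\le T$. We show that $T\le C\delta^{-5/4}$, which suffices.

Put $Z(x)=\zeta(x/\ell_1)$, extended by zero, and $\bar Z=PZ$. Let $q=1-Z/\bar Z$ where $\bar Z>0$, and $q=0$ elsewhere. Then $|q|\le\nu$ and $\sum\bar Z=\sum Z\asymp\ell^2$. We claim that

$$\sum\bar Zq^2=\frac{4\chi^2}{\ell_1^4}\sum Z+O(\ell^{-3}\log\ell),\qquad \sum\bar Z|q|^3=O(\ell^{-3}). \tag{11}$$

Write $j=R_*\ell_1-|x|$. There are $O(\ell)$ cells with $j<2$ and $\bar Z>0$, and each has $\bar Z=O(\ell^{-4})$. For $j\ge2$, (10) shows that $Z$ varies by a bounded factor within distance 1. Taylor's theorem gives

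$$\bar Z-Z=Z\big(2\chi\ell_1^{-2}w_*(x/\ell_1)+O(j^{-3})\big)=O(Zj^{-2}).$$

Since $\bar Z\ge Z/\nu$, it follows that

$$\bar Zq^2=Z\big(4\chi^2\ell_1^{-4}w_*(x/\ell_1)^2+O(j^{-5})\big),\qquad \bar Z|q|^3=O(Zj^{-6}).$$

Now $Z\le C(j/\ell)^4$, and each unit interval of $j$ accounts for $O(\ell)$ cells. The two remainders therefore sum to $O(\ell^{-3}\log\ell)$ and $O(\ell^{-3})$.

The function $\zeta w_*^2$ is bounded, with gradient $O(1/s)$, and ζ is Lipschitz. Comparing sums with integrals and using $\int\zeta w_*^2=\int\zeta$ gives

$$\sum_{j\ge2}Z\,w_*(x/\ell_1)^2=\sum Z+O(\ell\log\ell).$$

This proves (11).

Set $Y_t=PD_t$ and $Q_t=\sum ZY_t=\sum\bar ZD_t$. By (1),

$$Q_t-Q_{t+1}=\sum\bar Z\big(g(Y_t)-qY_t+e_t\big). \tag{12}$$

For $t\ge1$, (1) also gives $|D_t|\le C|Y_{t-1}|+C\delta$ on the black disc. Insert this in (2) and shift the summation variable. Since $\bar Z$ is $C/\ell$-Lipschitz and $|Y_{t-1}|\le1$,

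$$\sum\bar Ze_t\ge\sum\bar Z\big(\alpha\delta-C\delta|Y_{t-1}|\big)-C\delta\ell.$$

Summing (12) over $1\le t\le T$, with $p=|q|+C\delta$, we obtain

$$Q_1-Q_{T+1}\ge\sum_{t=1}^T\sum\bar Z\big(\alpha\delta+g(Y_t)-p|Y_t|\big)-CT\delta\ell-C\delta\ell^2.$$

For $y\in[v_c-0.9,v_c]$ and $p\ge0$, (3) implies

$$g(y)-p|y|\ge-\frac{p^2}{4\beta}-Cp^3.$$

Indeed, the left side is nonnegative unless $|y|\le p/c$, and in that case the cubic remainder is $O(p^3)$.

By Cauchy–Schwarz, $\sum\bar Z|q|=O(1)$, so (11) also holds with $p$ in place of $q$. Using $\alpha\delta=\chi^2/(\beta\ell^4)$, we conclude that

$$Q_1-Q_{T+1}\ge T\Big[\frac{\chi^2}\beta\big(\ell^{-4}-\ell_1^{-4}\big)\sum Z-C\ell^{-3}\log\ell\Big]-C\delta\ell^2.$$

The bracket is at least $(cA-C)\ell^{-3}\log\ell$, which exceeds $\ell^{-3}$ for large $A$. Since $|Q_t|\le C\ell^2$, we get $T\le C\ell^5\le C\delta^{-5/4}$. ∎

## Appendix C. Stationary profiles on domains of arbitrary shape

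We strengthen the nonlinearity slightly so that it can absorb lattice errors. Let

$$\varepsilon=\eta/\ell,\qquad G(w)=(1+\eta)(1+w^2)+\varepsilon w_+^3 .$$

The function $G$ is positive, convex and locally $C^{2,1}$.

**Lemma 2.** *Every bounded open set Ω of area at most $\pi R^2$ carries a $C^4$ solution of $\Delta w=G(w)$ with*

$$a_*\le w\le C\eta^{-2},\qquad w(x)\le24\operatorname{dist}(x,\Omega^c)^{-2}.$$

*Proof.* **The disc.** On $r\le R_*-\eta$, put $\tilde w=w_*+\varepsilon w_*^2$. On this range $\varepsilon|w_*|\le C/\log\ell$, so $\tilde w$ is increasing. Direct calculation gives

$$\Delta\tilde w-1-\tilde w^2-\varepsilon\tilde w_+^3=\varepsilon\big[2w_*+2w_*'^2-\varepsilon w_*^4-(w_*)_+^3(1+\varepsilon w_*)^3\big].$$

The bracket is at least $-C$, because $2w_*'^2\sim\frac43w_*^3$ and $\varepsilon w_*\to0$ uniformly. Thus

$$\Delta\tilde w\ge(1-C\varepsilon)(1+\tilde w^2+\varepsilon\tilde w_+^3).$$

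Since $(1+\eta)(1-C\varepsilon)\ge1$, the function $\underline w(x)=\tilde w((1+\eta)x)$ satisfies $\Delta\underline w\ge G(\underline w)$ on the disc $B_R$. Its minimum is at least $a_*$, and its boundary value $M$ is at most $C\eta^{-2}$.

**Symmetrization.** By enlarging Ω, we may assume $|\Omega|=|B_R|$. For nonnegative functions, write $\varphi_1\prec\varphi_2$ if $\int_0^s\varphi_1^*\le\int_0^s\varphi_2^*$ for all $s$, where the star denotes decreasing rearrangement. This order is preserved by nonnegative, nondecreasing convex functions, and it implies $\|\varphi_1\|_\infty\le\|\varphi_2\|_\infty$. We use the following comparison theorem (Alvino et al., 1990; Vázquez, 2005).

> Let $\mu\ge0$. Let $\varphi_1$ on Ω and $\varphi_2$ on $B_R$ be bounded and nonnegative, with $\varphi_2$ radially nonincreasing and $\varphi_1\prec\varphi_2$. Then the $H_0^1$ solutions of $(\mu-\Delta)U_i=\varphi_i$ satisfy $U_1\prec U_2$.

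Take $\mu=|G'(M)|$ and $\Gamma(v)=G(M-v)+\mu v$. This function is positive, convex and nondecreasing for $v\ge0$. The function $V=M-\underline w$ is radially decreasing, vanishes on $\partial B_R$, and satisfies $(\mu-\Delta)V\ge\Gamma(V)$.

Define $V_0=0$ and $(\mu-\Delta)V_{i+1}=\Gamma(V_i)$ in $H^1_0(\Omega)$. The sequence increases by the maximum principle. If $V_i\prec V$, the comparison theorem gives

$$V_{i+1}\prec(\mu-\Delta)^{-1}\Gamma(V)\le V,$$

where the inverse is taken on $B_R$. Hence $0\le V_i\le V(0)$ for all $i$. The function $w=M-\lim V_i$ solves $\Delta w=G(w)$ in distributions and lies in $[a_*,M]$. It is $C^4$ by interior elliptic regularity.

**The Keller–Osserman bound.** If $B(x,d)$ has closure in Ω, put $\bar w(y)=24d^2/(d^2-|y-x|^2)^2$. This function blows up on the boundary and satisfies $\Delta\bar w\le\bar w^2$. At a positive maximum of $w-\bar w$, we would have $\Delta(w-\bar w)\ge1+w^2-\bar w^2>0$, which is impossible. So $w(x)\le24/d^2$. ∎

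## Appendix D. Stability of Off activations

We prove Proposition B by constructing a lower barrier for $D_t$. The perturbed kernel may have negative entries, so we use only the monotonicity of $F$ and control $e_t$ through (2).

### D.1 Early layers and distant walls

**Lemma 3.** *Let $0\le j\le\ell^{3/2}$ be an integer.*

*(a) For a cold cluster $\mathcal C$, we have $D_j\ge c/(j+1)$ on $\mathcal C+N$.*

*(b) If $t\ge j$ and all cells within distance $j$ of $x$ are black, then $D_t(x)\le C/(j+1)$.*

*Proof.* In this range, $\delta(j+1)^2\to0$ uniformly.

For (a), take $y_j=c/(j+1)$ with $c\le c_w$ small. Then $F(y_j)-C_1\delta\ge y_j-Cy_j^2-C_1\delta\ge y_{j+1}$. Induction using (1) and (4) gives $D_j\ge y_j$.

For (b), take $y_j=v_cJ/(j+J)$ with $J$ a large constant. By (3), $F(y_j)+C_1\delta\le y_j-cy_j^2+C_1\delta\le y_{j+1}$. Since $D_t\le v_c=y_0$ always, induction on $j$ gives $D_t(x)\le y_j$. ∎

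### D.2 The barrier around one white cell

Let $\phi(x)=|x|^{-2}$ for $x\ne0$, and $\phi(0)=12$. Then

$$(P-1)\phi(x)\ge\tfrac14|x|^{-4}\qquad(x\ne0). \tag{13}$$

For $|x|=1$, the mean of φ over the neighbors of $x$ is at least 2, which suffices. For $a=|x|^2\ge2$, the mean over a pair of neighbors $x\pm z$ is

$$\frac{a+1}{(a+1)^2-4(x\cdot z)^2}.$$

This is convex in $(x\cdot z)^2$, whose mean over $z\in N\setminus\{0\}$ is $a/2$. The mean over all neighbors is therefore at least $(a+1)/(a^2+1)\ge a^{-1}+\frac25a^{-2}$. Multiplying the excess by $(\nu-1)/\nu\ge4/5$ proves (13).

Put $r_0=c_0\ell$ and $\psi_y(x)=\epsilon_0(\phi(x-y)-4r_0^{-2})$. For $1\le|x-y|\le r_0$ we have $|P\psi_y(x)|\le C\epsilon_0|x-y|^{-2}$. Hence, in this range,

$$F(P\psi_y(x))\ge\psi_y(x)+\big(\tfrac14\epsilon_0-C\epsilon_0^2\big)|x-y|^{-4}\ge\psi_y(x)+C_1\delta. \tag{14}$$

Here we first choose $\epsilon_0\le c_w/12$ small and then $c_0$ small. We also take $c_0$ small enough that $3\epsilon_0c_0^{-2}>\chi|a_*|/\beta$.

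Let $d(x)$ be the distance from $x$ to the nearest lattice cell outside $\mathcal C$, and put $\psi=\max_{y\notin\mathcal C}\psi_y$. Then $\psi\le c_w$ everywhere, and

$$\psi(x)=\epsilon_0\big(d(x)^{-2}-4r_0^{-2}\big)\qquad(x\in\mathcal C).$$

### D.3 The barrier away from white cells

Assume that $\gamma>0$ and that $\mathcal C$ contains no room. Call a block *deep* if it and its four side-neighbors lie in $\mathcal C$. Let Ω be the interior of the union of the closed deep blocks.

Each component of Ω has fewer than $k$ blocks, since otherwise it would contain the core of a room. Its area is thus at most $\pi R^2\ell^2$. Apply Lemma 2 to each component of $\Omega/\ell$, and set $u(x)=\frac{\chi}{\beta\ell^2}w(x/\ell)$. Then

$$\chi\Delta u=(1+\eta)(\alpha\delta+\beta u^2)+\frac{\beta^2}{\chi}(\log\ell)\,u_+^3,\qquad \frac{\chi a_*}{\beta\ell^2}\le u\le\frac C{(\log\ell)^2}. \tag{15}$$

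Consider $x\in\mathcal C$ with $d=d(x)>10m$. Every point outside Ω is within $4m$ of a cell outside $\mathcal C$, so $B(x,0.6d)\subset\Omega$. The area bound gives $d\le C\ell$. Lemma 2 then gives $|u|\le Cd^{-2}$ on $B(x,d/2)$.

The rescaled function $\hat u(y)=d^2u(x+dy)$ is therefore bounded on $|y|<1/2$, where it solves

$$\chi\Delta\hat u=(1+\eta)(\alpha\delta d^4+\beta\hat u^2)+\frac{\beta^2\log\ell}{\chi d^2}\,\hat u_+^3 .$$

All coefficients are bounded. Interior elliptic estimates give $|\nabla^iu|\le Cd^{-2-i}$ on $B(x,d/4)$ for $i\le4$. Consequently, at $x$ we have $Pu-u=\chi\Delta u+O(d^{-6})=O(d^{-4})$. By (3) and (15),

$$F(Pu(x))\ge u(x)+\alpha\delta+\mathcal S(x)-Cd^{-6}, \tag{16}$$

where the slack is

$$\mathcal S=\eta(\alpha\delta+\beta u^2)+\frac{\beta^2}{\chi}(\log\ell)\,u_+^3 .$$

### D.4 Combining the barriers

Let $B=\max\{\psi,u\}$ on the cells of Ω, and $B=\psi$ elsewhere. On $\mathcal C$ the two barriers compare as follows.

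- If $d(x)\le10m$, then $\psi(x)\ge cm^{-2}\gg(\log\ell)^{-2}$, so $B(x)=\psi(x)$ by (15).
- If $d(x)>r_0$, then $x\in\Omega$ and $\psi(x)<-3\epsilon_0r_0^{-2}<u(x)$.

We prove by induction that $D_t\ge B$ on $\mathcal C+N$. This holds at $t=0$, because $D_0=v_c$. Outside $\mathcal C$ it holds at all times, by (4). Assume it at time $t$, and fix $x\in\mathcal C$ with $d=d(x)$.

**Case A: $B(x)=\psi(x)$.** Then $d\le r_0$. Choose $y\notin\mathcal C$ nearest to $x$. Since $D_t\ge\psi_y$ on $x+N$, (1) and (14) give $D_{t+1}(x)\ge\psi_y(x)=B(x)$.

**Case B: $B(x)=u(x)>\psi(x)$ and $t\le d$.** Now $10m<d\le C\ell$. Since $m\to\infty$, Lemma 3(a) gives

$$D_{t+1}(x)\ge\frac c{d+2}\ge Cd^{-2}\ge u(x).$$

**Case C: $B(x)=u(x)>\psi(x)$ and $t>d$.** Again $10m<d\le C\ell$. At the nine cells $x+z$ with $|z|_\infty\le1$, Lemma 3(b) with $j=\lfloor d/2\rfloor$ gives $D_t\le C/d$. The induction hypothesis gives $D_t\ge-C\ell^{-2}$ there. By (2),

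$$e_t(x)\le\alpha\delta+C\ell^{-4}d^{-1}.$$

Since $D_t\ge u$ on $x+N$, (1) and (16) yield

$$D_{t+1}(x)\ge u(x)+\mathcal S(x)-C(d^{-6}+\ell^{-4}d^{-1}).$$

If $d\le r_0/3$, then $u(x)>\psi(x)\ge cd^{-2}$, so $\mathcal S(x)\ge c(\log\ell)(d^{-6}+\ell^{-1}d^{-4})$. If $d>r_0/3$, then $\mathcal S(x)\ge c(\log\ell)\ell^{-5}$, while the error is $O(\ell^{-5})$. In both cases the slack exceeds the error for small δ. Hence $D_{t+1}(x)\ge u(x)$.

This completes the induction. Since $B\ge\psi\ge-C\ell^{-2}$, we obtain $H_t\le v_c+C\sqrt\delta$ on $\mathcal C$.

### D.5 Inward perturbations

For $\gamma<0$, run the same induction with $B=\max\{\psi,0\}$. If $\psi(x)\ge0$, then $d(x)\le r_0/2$ and Case A applies.

Otherwise $d(x)>r_0/2$. Put $j=\lfloor r_0/4\rfloor$. For $t<j$, Lemma 3(a) gives $D_{t+1}(x)\ge0$. For $t\ge j$, Lemma 3(b) and the induction hypothesis give $0\le D_t\le C/\ell$ at the nine cells around $x$. Then (2) gives $e_t(x)\le\alpha\delta+C\delta/\ell<0$, so $D_{t+1}(x)\ge F(0)=0$.

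Thus $H_t\le v_c$ on $\mathcal C$ for all $t$, and Proposition B is proved. ∎
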